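# Ambiguity and Exact Inference in Models of Discontiguous Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models of discontiguous, overlapping entities assign each mention a set of parts, such as hypergraph edges or table cells, and encode a sentence of $n$ words by the union of these sets. We show that efficient exact inference forces compact models of this kind to be ambiguous. Consider any family of union models with polynomially many parts. Suppose that single mentions are unambiguous, each mention has a bounded number of parts, and candidate mentions outnumber parts by a factor $n^{\varepsilon}$. If, for some fixed $m$, no $m$ mentions can have their halves freely re-paired, then finding the best valid encoding admits no polynomial-size linear program, and no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Without a bound on parts per mention, the same holds whenever there are fewer parts than candidates and all sets of up to $n^\varepsilon$ mentions are unambiguous. For hypergraph models with a fixed maximum number of components, we determine the trade-off between size and worst-case ambiguity up to constant factors. Finally, we give a model that is not a union model, encodes all annotations of width at most $w$ bijectively, and has exact inference in time $O(nw^3)$.

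## 1 Introduction

An entity mention may consist of several separated components, and different mentions may overlap. A sentence of $n$ words has $\Theta(n^{2k})$ candidate mentions with at most $k$ components. Clinical text needs $k=3$, so scoring each candidate separately is expensive. Practical models instead score a small number of shared parts and assemble mentions from them.

> [**Rash**]₁ and [**swelling**]₂ on the [**arm**]₁ and [**leg**]₂, respectively.

*Figure 1: Two discontiguous mentions. Exchanging their second halves gives a different annotation.*

Sharing has a cost. In the hypergraph of Muis and Lu (2016), both mentions in Figure 1 pass through the same gap node at *on*. The correct annotation therefore has the same encoding as {*Rash … leg*, *swelling … arm*}. We call this a *swap*. Muis and Lu introduced the notion of model ambiguity to measure such losses, and showed that their hypergraph is less ambiguous than a linear-chain tagger.

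Their work pursues three properties: few parts, exact inference over valid encodings only, and little ambiguity. It leaves open whether a better design could have all three. Swaps might be an artifact of hypergraphs or of dynamic programming. Counting does not decide the question, because $O(m^2k\log n)$ parts suffice to tell apart all annotations with at most $m$ mentions.

We show that the obstacle is computational. We study all *union models*, in which each mention switches on its parts regardless of the other mentions. Our contributions are as follows:

- We prove a dichotomy for union models that have boundedly many parts per mention, are unambiguous on single mentions, and save a polynomial factor over listing the candidates. Each such model either contains large swaps or can express vertex cover on all graphs of polynomially related size (Theorem 4.1).
- We remove the bound on parts per mention at the price of a stronger unambiguity requirement. If a union model has $d$ parts, has more than $d$ candidates, and is unambiguous on up to $m$ mentions, then it can express vertex cover on all graphs with $m/\operatorname{polylog}d$ edges (Theorem 4.2).
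- We show that a hypergraph model needs $\Theta(n^{2k/g})$ edges to guarantee that $m$ gold mentions yield at most $m^g$ decoded mentions. Here $k$, $m\ge2$ and $1\le g\le2k$ are fixed integers (Theorem 4.4).
- We give a model outside the union family with no ambiguity, no invalid outputs and exact inference in time $O(nw^3)$. It covers the annotations of *width* at most $w$, which include all those with at most $w$ mentions (Theorem 3.1).

## 2 Related Work

Tang et al. (2013) extended BIO tagging to discontiguous mentions. Lu and Roth (2015) introduced mention hypergraphs, and Muis and Lu (2016) extended them to discontiguous mentions with the Shared and Split models. Muis and Lu (2017) showed that the inside algorithm on mention hypergraphs also sums over spurious structures. Their remedy applies to Shared through a transition matrix whose size is exponential in $k$, and it leaves the ambiguity in place. Wang and Lu (2018) removed the ambiguity for contiguous mentions with a hypergraph that has quadratic size when mention length is unrestricted.

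Later systems use transition sequences (Dai et al., 2020) or tables of word pairs (Wang et al., 2021; Li et al., 2022). Corro (2024) gave a sound tagging scheme with exact linear-time inference for a restricted family of discontiguous structures. Cai (2026) determined the smallest lossless tag set for flat entities. The work on discontiguous entities analyzes particular encodings, whereas our lower bounds cover whole classes of them.

Union models are the superimposed codes of Kautz and Singleton (1964), and our notion of unambiguity is the cover-free property (Erdős et al., 1985). It is easy to design a code whose decoding is hard. We prove that *every* code with the stated properties is hard to decode. Chandrasekaran et al. (2008) obtained a statement of this form for graphical models of large treewidth.

Our proofs borrow several tools. The sunflower argument follows the delta-system method (Füredi, 1983), and the sampling argument is in the style of Clarkson and Shor (1989). Expanding subgraphs and random walks are established tools for finding small minors and subdivisions (Shapira and Sudakov, 2015; Jiang et al., 2024). The case $g=1$ of our hypergraph lower bound is essentially the monotone circuit argument of Schnorr (1976) and Gashkov and Sergeev (2012). Our positive model uses minimal acyclic automata, whose canonical string representations were studied by Almeida et al. (2008).

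## 3 Models

We consider one entity type. A *mention* is a nonempty subset of $\{1,\dots,n\}$, and its *components* are its maximal runs of consecutive words. An *annotation* is a set of mentions. We write $\log$ for the base 2 logarithm.

### 3.1 Union Models

A *union model* has $N\ge2$ candidate mentions and $d$ *parts*. It assigns each candidate $e$ a set of parts $C(e)$, called its *codeword*. An annotation $Y$ consisting of candidates is encoded by
$$C(Y)=\bigcup_{e\in Y}C(e).$$
The sets $C(Y)$ are the *canonical encodings*. We assume nothing about the meaning of the parts.

In Shared and Split, the parts are the parent–child arcs, and a codeword is the path of a mention. In the mention separators of Muis and Lu (2017), the parts are the start, end and continuation marks. In word-pair tables, they are the labeled cells.

Given integer scores $\theta_p$ for the parts, let $\theta(U)=\sum_{p\in U}\theta_p$. *Exact decoding* maximizes $\theta(U)$ over canonical encodings $U$. The *normalization term* is $Z=\sum_U\exp\theta(U)$, summed over the same set. As in Muis and Lu (2016), the heuristic All interprets $U$ as $\{e:C(e)\subseteq U\}$.

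### 3.2 Our Model

Our model, Minimal, lets mentions share a node only when they have the same continuations, so that sharing loses no information. It places no limit on the number of components.

Cut $i$ lies after word $i$. For an annotation $Y$ and a nonempty $A\subseteq\{1,\dots,i\}$, define
$$Y_i(A)=\{B\subseteq\{i+1,\dots,n\}: B\neq\emptyset,\ A\cup B\in Y\}.$$
The distinct nonempty families $Y_i(A)$ are the *states* at cut $i$. The *width* of $Y$ is the largest number of states at a cut.

The width is at most the largest number of mentions straddling a cut, and it can be far smaller. For example, choosing one word from each of $n/2$ consecutive pairs gives $2^{n/2}$ mentions and width at most 2. Every annotation that All reads from a Shared encoding has width at most $2k-1$. This is because a prefix determines one of the $2k-1$ component and gap nodes at word $i$, and that node determines its continuations.

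Word $i$ receives a table with rows of the form (*skip*, *take*, *end*). For $j\ge1$, row $j$ describes the $j$-th state $R$ at cut $i-1$:

- *skip* is $\{B\in R:i\notin B\}$;
- *take* is $\{B\setminus\{i\}: i\in B\in R,\ B\ne\{i\}\}$;
- *end* is 1 if $\{i\}\in R$, and 0 otherwise.

Row 0 describes the mentions that start at word $i$. Its entries are $\emptyset$, $Y_i(\{i\})$, and the indicator of $\{i\}\in Y$. The nonempty *skip* and *take* entries are exactly the states at cut $i$. We replace them by numbers, assigned in order of first appearance.

### 3.3 Interpreting Output Structures

Call a sequence of $n$ tables *valid* if it satisfies three conditions:

1. Table $i$ has rows $0,\dots,a$, where $a$ is the number of states named in table $i-1$, and $a=0$ for $i=1$. Row 0 has an empty *skip* entry. Table $n$ names no state.
2. In each table, state numbers first appear in the order $1,2,\dots$.
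3. In each table, rows $1,\dots,a$ are distinct, and none equals $(\emptyset,\emptyset,0)$.

The tables of an annotation are valid. Conversely, take a valid sequence and work from right to left. Let a row $(S,T,x)$ of table $i$ denote the family $S\cup\{B\cup\{i\}:B\in T\}$, with $\{i\}$ added if $x=1$. This family determines $S$, $T$ and $x$. By condition 3 and induction, the states at each cut denote distinct nonempty families.

Let $Y$ be the union of the families denoted by the rows numbered 0. Following a prefix $A$ through the tables, starting from row 0 of table $\min A$, leads to the family $Y_i(A)$. Every state is reached in this way, since it is named in some row. By condition 2, the tables are those of $Y$. Thus valid sequences correspond bijectively to annotations.

### 3.4 Training

Condition 3 couples all the rows of a table, but the *number* of choices for a row depends only on two counters. Suppose rows $0,\dots,j-1$ have named $b$ states, where $j\ge1$. The number $c_\nu(j,b)$ of choices for row $j$ that name $\nu$ new states is
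$$c_0(j,b)=2(b+1)^2-j,\qquad c_1(j,b)=4b+6,\qquad c_2(j,b)=2.$$
The first count excludes the null row and the $j-1$ earlier rows, all of which use only old states. Row 0 has two choices with $\nu=0$ and two with $\nu=1$.

We label each row by $(\nu,\rho)$, where $\rho$ is its lexicographic rank among these choices. The labels determine the tables row by row. The model has a score $\theta_{i,j,\nu,\rho}$ for each label of row $j$ at word $i$, and the score of an annotation is the sum over its rows.

**Theorem 3.1.** *For $w\ge1$, the outputs of Minimal with at most $w$ states per cut correspond bijectively to the annotations of width at most $w$. Each is the unique best output for some scores. Exact decoding and the exact normalization term take $O(nw^3)$ arithmetic operations.*

**Proof.** Section 3.3 gives the bijection. To make an output the unique best one, score its labels $+1$ and all other labels $-1$.

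Let $S_{i,j,\nu}(c)=\sum_{1\le\rho\le c}\exp\theta_{i,j,\nu,\rho}$. These prefix sums take $O(nw^3)$ operations in total. Let $F_i(j,b)$ be the total weight of the choices for rows $0,\dots,j$ of table $i$ that name $b$ states. Then $F_i(0,b)=S_{i,0,b}(2)$ for $b\in\{0,1\}$, and $F_i(0,b)=0$ otherwise. For $j\ge1$,
$$F_i(j,b)=\sum_{\nu=0}^{\min(2,b)}F_i(j-1,b-\nu)\,S_{i,j,\nu}\big(c_\nu(j,b-\nu)\big).$$
Set $Z_0(0)=1$ and $Z_0(b)=0$ for $b>0$. For $b\le w$, set $Z_i(b)=\sum_{a\le w}Z_{i-1}(a)F_i(a,b)$. The normalization term is $Z_n(0)$. Replacing sums by maxima gives exact decoding. ∎

When the scores are linear in input features, this is a log-linear model with a concave, exactly computable log-likelihood. The label of a row depends on the other mentions in the sentence. The next section shows what happens without such dependence.

## 4 Model Ambiguity

Muis and Lu (2016) average ambiguity over all annotations. By that measure, every union model with $d<N$ is ambiguous, simply because $2^d<2^N$. We ask whether a model can at least be unambiguous on annotations with few mentions.

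A union model is **$m$-unambiguous** if no annotation with at most $m$ mentions shares its encoding with another annotation. Equivalently,
$$C(e)\not\subseteq C(S)\quad\text{whenever }|S|\le m\text{ and }e\notin S. \tag{1}$$
In particular, a model is 1-unambiguous when no codeword is contained in that of another candidate.

An **$m$-swap** consists of sets of parts $a_1,\dots,a_m,b_1,\dots,b_m$ such that the $m^2$ unions $a_i\cup b_j$ are distinct codewords. Each of the $m!$ pairings of the $a_i$ with the $b_j$ is then an annotation of $m$ mentions. All of them have the same encoding, on which All has precision at most $1/m$.

Finally, let $G$ be a simple graph without isolated vertices. A model **simulates** $G$ if it has distinct parts $p_v$, one for each vertex, and integer scores of absolute value at most $5d$ with the following property. As $U$ ranges over the highest-scoring canonical encodings, the sets $\{v:p_v\in U\}$ are exactly the vertex covers of $G$.

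Our main result is the following.

**Theorem 4.1.** *For all integers $r,m\ge2$ there is a constant $c$ such that the following holds. Let a 1-unambiguous union model have codewords of size at most $r$, and let $t\ge2$ be an integer with*
$$N\ge d\,(t\log N)^c .$$
*Then the model contains an $m$-swap or simulates every graph with at most $t$ edges.*

The proof is in Section B of the supplementary material. Since parts are scarce, mentions must share them in many ways, and we organize this sharing into a graph whose edges are mentions. We then map a subdivision of $G$ into that graph by random walks. The difficulty is that the parts of the chosen mentions may assemble into unintended mentions. We show that if this happens with noticeable probability, then independent copies of the two halves of such a mention form an $m$-swap.

The second theorem allows codewords of any size, and applies as soon as a single part is saved.

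**Theorem 4.2.** *There is an absolute constant $c>0$ such that every $m$-unambiguous union model with $d<N$ simulates every graph with at most $c\,m/\log^8(4d)$ edges.*

The proof is in Section C.

To state the consequences, define a *linear program for a model* to be a polytope that projects onto the convex hull of the indicator vectors of its canonical encodings. Its size is its number of facets. Viterbi-style dynamic programs on acyclic hypergraphs yield linear programs of comparable size (Martin et al., 1990).

**Corollary 4.3.** *Take one union model for each sentence length $n$, with $d\le n^{O(1)}$. Fix $\varepsilon>0$ and integers $r,m\ge2$. Suppose that, for all large $n$, one of the following holds:*

*(a) the model is 1-unambiguous, has codewords of size at most $r$, has $N\ge n^\varepsilon d$, and contains no $m$-swap;*

*(b) the model is $\lceil n^\varepsilon\rceil$-unambiguous and has $d<N$.*

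*Then the models have no linear programs of polynomial size. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm decodes them exactly or computes $\ln Z$ within additive error 1.*

**Proof.** In case (a) we have $N\le d^r$, so $\log N=O(\log n)$. In both cases, therefore, the models simulate all graphs with at most $n^\gamma$ edges, for some $\gamma>0$ and all large $n$.

The highest-scoring encodings span a face that projects onto the vertex cover polytope of the simulated graph. That polytope is affinely equivalent to the independent set polytope. Göös et al. (2018, Theorem 1) construct bounded-degree graphs on $\Theta(t)$ vertices whose independent set polytopes require linear programs of size $2^{\Omega(t/\log t)}$. This proves the first claim.

For the second, let $G_q$ be the complete graph on $q$ vertices with each edge subdivided twice. Choose $n=q^{O(1)}$ so that the model simulates $G_q$. Take the simulating scores, their optimum and the parts $p_v$ as advice. For any graph $G$ on $q$ vertices, its double subdivision $G'$ is an induced subgraph of $G_q$. The vertex cover numbers satisfy $\tau(G')=\tau(G)+|E(G)|$.

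Multiply the scores by $|V(G_q)|+1$, and then subtract 1 from the score of $p_v$ for each $v\in V(G')$. The new optimum is a known number minus $\tau(G')$. Exact decoding therefore solves vertex cover with polynomial advice. Finally, $\ln Z$ lies between the optimum and the optimum plus $d$. After multiplying all scores by $10(d+1)$, an estimate of $\ln Z$ within 1 determines the optimum. ∎

For an example, restrict the table of Li et al. (2022) to three-word mentions. The mention $x<y<z$ uses the next-word cells $(x,y)$ and $(y,z)$ and the tail–head cell $(z,x)$. Any two of these determine the mention, so there is no 2-swap. Since $N=\Theta(n^3)$ and $d=O(n^2)$, case (a) applies. It applies equally to every other 1-unambiguous, swap-free design for these mentions that has $O(n^2)$ parts and boundedly many parts per mention.

The paths of Shared are long, so Theorem 4.1 does not apply to them. For such models we can determine the whole trade-off without any assumption about inference.

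A **hypergraph model** of size $s$ is given by a rooted acyclic hypergraph with $s$ edges, each having one parent and at most two children. A derivation chooses an edge at the root and continues recursively at its children. We require that derivations correspond bijectively to candidates, and that none visits a node twice. A codeword is the set of edges in a derivation. Every model that represents each mention by its own path in an acyclic graph has this form.

**Theorem 4.4.** *(a) Let $m\ge2$ and $g\ge1$ be integers. If a hypergraph model of size $s$ has $N>(4gm^3s)^g$, then some encoding is shared by $(m!)^g$ annotations of $m$ mentions each. All returns at least $m^{g+1}$ mentions on this encoding.*

*(b) Let the candidates be all mentions with at most $k$ components, and let $1\le g\le2k$. There is a hypergraph model of size $O_k(n^{2k/g})$ in which All returns at most $m^g$ mentions on the encoding of any $m$ mentions, for every $m$.*

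The proof is in Section D. Since $N=\Theta(n^{2k})$, the two bounds match for fixed $k$, $m$ and $g$.

The case $g=1$ shows that a 2-unambiguous hypergraph model needs $\Omega(n^{2k})$ edges. In particular, the quadratic size of the hypergraph of Wang and Lu (2018) is optimal. The case $g=2k-1$ shows that, for large $n$, every linear-size hypergraph model turns some $m$ mentions into at least $m^{2k}$.

Shared never does worse than this. A path is determined by its starting arc and by the arcs through which it leaves each of at most $2k-1$ rows of nodes. In the encoding of $m$ mentions, each of these choices has at most $m$ options. Thus Shared is optimal in the worst case among linear-size hypergraph models, and splitting its nodes by a constant factor cannot improve that worst case.

## 5 Results and Discussions

The standard random construction of superimposed codes shows how far the hypotheses above can be weakened.

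**Proposition 5.1.** *For $1\le m<N$ there is an $m$-unambiguous union model with $O(m^2\log N)$ parts and at most $2^{O(m\log^2N)}$ canonical encodings.*

**Proof.** Let $d=\lceil3(m+1)^2\ln(2N)\rceil$. Put each part in each codeword independently with probability $q=1/(m+1)$. A part lies in a given codeword and in none of $m$ given others with probability $q(1-q)^m\ge q/3$. Hence (1) fails with probability at most $N^{m+1}\exp(-dq/3)\le1/4$.

Let $\rho=1+\lceil(m+1)\ln(2Nd)\rceil$. The probability that some $\rho$ mentions each have a part that the other $\rho-1$ lack is at most
$$(Nd)^\rho(1-q)^{\rho(\rho-1)}\le2^{-\rho}\le1/4.$$
Fix a model for which neither event occurs. In a smallest annotation with a given encoding, each mention has a part that the others lack. So there are at most $N^\rho$ encodings. ∎

**Tightness.** Fix $k$, and take $m$ small enough that this model has $d<N$. Listing its encodings gives a linear program. Together with Theorem 4.2 and the bound of Göös et al., this places the smallest linear program for an $m$-unambiguous union model with $d<N$ between
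$$2^{\Omega(m/\log^9n)}\quad\text{and}\quad2^{O(m\log^2n)}.$$

**The bound on codeword size.** For $m=2$ the model has $O(\log N)$ parts, no 2-swap, and only $N^{O(1)}$ encodings. Thus Corollary 4.3(a) is false without a restriction on $r$.

**Scope.** Our lower bounds are asymptotic worst-case statements, and the constants in Theorems 4.1 and 4.2 are large. Those two theorems concern inference over valid encodings under arbitrary scores. They do not prevent a system from predicting parts independently and accepting invalid outputs, as table-filling systems do. For fixed $w$, Minimal cannot output annotations of larger width. We have not evaluated it experimentally and make no claim about its accuracy.

## 6 Conclusions and Future Work

We have shown that swaps are not peculiar to mention hypergraphs. Under the hypotheses of Theorem 4.1, a compact union model that avoids them can express vertex cover, and Theorem 4.2 gives a corresponding result for arbitrary codewords. For hypergraph models, the trade-off between size and worst-case ambiguity is now known up to constant factors. Once labels may depend on other mentions, bounded-width annotations admit a bijective encoding with exact linear-time inference.

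Two questions remain. The first is how quickly the codeword size may grow before Corollary 4.3(a) fails. The second is whether context-dependent labels such as those of Minimal can be learned as accurately as the parts of a union model.

# Supplementary Material

## A A Subgraph on Which Random Walks Mix

Both main proofs use the following lemma. For a connected bipartite graph $H$, let $P^j(u,v)$ be the probability that a simple random walk from $u$ is at $v$ after $j$ steps. Let $\pi(v)=\deg(v)/|E(H)|$, which is a probability distribution on each side of $H$.

**Lemma A.1.** *Let $L\ge1$ be an integer and let $\ell=120L^3$. Every simple graph with at most $2^L$ vertices and average degree at least $D>0$ has a connected bipartite subgraph $H$ of minimum degree at least $D/8$ such that*
$$\tfrac12\le P^j(u,v)/\pi(v)\le\tfrac32 \tag{2}$$
*for all $u,v$ on the same side and all even $j\ge\ell$.*

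**Proof.** Pass to a spanning bipartite subgraph with at least half the edges. Among its nonempty induced subgraphs, choose $H$ to maximize $|E(H)|/|V(H)|^{1+1/L}$. Write $h=|V(H)|$ and $a=|E(H)|/h$. Comparison with the whole bipartite graph gives $a\ge D/8$.

By maximality, a vertex set $X$ spans at most $a|X|(|X|/h)^{1/L}$ edges. Applying this to the complement of a vertex shows that all degrees are at least $a$.

Now let $0<|X|\le h/2$, and let $\partial$ be the number of edges leaving $X$. Applying the bound to $X$ and its complement gives
$$\partial\ge a|X|(1-2^{-1/L})\ge a|X|/(2L).$$
The degrees in $X$ therefore sum to at most $2a|X|+\partial\le5L\partial$. So $H$ is connected and has conductance $\Phi\ge1/(5L)$.

The second eigenvalue of the walk is at most $1-\Phi^2/2$ (Sinclair and Jerrum, 1989), and the spectrum is symmetric because $H$ is bipartite. In the spectral expansion of $P^j(u,v)$, the eigenvalues $\pm1$ contribute $\pi(v)$. The others contribute at most $\sqrt{\deg(v)/\deg(u)}\,\exp(-j/(50L^2))$ in absolute value. The relative error is thus at most $4^L\exp(-2.4L)<1/2$. ∎

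In both proofs we select a set $W$ of parts and give them scores whose absolute values sum to at most $4d$. We *forbid* the remaining parts by scoring them $-5d$. An encoding with a forbidden part then scores less than the empty encoding, so only encodings inside $W$ matter.

## B Proof of Theorem 4.1

Assume that the model has no $m$-swap, and let $G$ have at most $t$ edges. Since codewords are distinct, we identify mentions with their codewords.

### B.1 A Graph of Sunflowers

A *$D$-sunflower* is a family of $D\ge2$ distinct sets whose pairwise intersections all equal one set, its *core*. Every family of more than $R=r!\,D^r$ sets of size at most $r$ contains a $D$-sunflower (Erdős and Rado, 1960).

**Lemma B.1.** *Suppose $N\ge r^r2^{r+2}dR$. Then there are a coloring of the parts, two sets of colors $I,J$ with neither containing the other, and a simple bipartite graph $\Gamma$ such that:*

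1. *$\Gamma$ has at most $N$ vertices and average degree at least $D/2^{r+1}$.*
2. *The edges of $\Gamma$ are distinct codewords, each with at most one part of each color.*
3. *Each vertex $z$ has a core $K(z)$. The edges at $z$ contain $K(z)$ and are pairwise disjoint outside it.*
4. *Left cores have color set $I$, and right cores have color set $J$.*

**Proof.** Color the parts uniformly at random with $r$ colors. For some coloring, the family $F_0$ of codewords with no repeated color has size at least $N/r^r$.

Repeatedly remove from $F_0$ a $D$-sunflower whose core is as large as possible. At most $R$ codewords remain. Let $I$ be the most frequent color set of the cores, and call the removed sunflowers with this color set the *left sunflowers*. Their members form a family $F_1$ with
$$|F_1|\ge(|F_0|-R)/2^r\ge2dR.$$
All of $F_1$ was still present when the first left sunflower was removed. Hence $F_1$ contains no $D$-sunflower with a core larger than $|I|$.

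No codeword contains another, so each $e\in F_1$ has a part $p(e)$ outside the core of its left sunflower. Divide $F_1$ into at most $d$ groups according to $p(e)$. Remove $D$-sunflowers within each group until at most $R$ of its codewords remain. This removes at least half of $F_1$. Let $J$ be the most frequent color set of the new cores, and call the new sunflowers with this color set the *right sunflowers*. Their members form a family $F_2$ with $|F_2|\ge|F_1|/2^{r+1}$.

The right core of $e\in F_2$ contains $p(e)$, whose color is not in $I$. Thus $J\not\subseteq I$. Since $|J|\le|I|$, we also have $I\not\subseteq J$.

Let the vertices of $\Gamma$ be the left and right sunflowers, and let each $e\in F_2$ join the two sunflowers that contain it. Two parallel edges would have an intersection with color set both $I$ and $J$, so $\Gamma$ is simple. It has at most $2|F_1|/D\le N$ vertices, which gives the bound on the average degree. ∎

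We choose $D$ in Section B.3. Apply Lemma A.1 to $\Gamma$ with $L=\lceil\log N\rceil$. This gives a subgraph $H$ of minimum degree at least $\delta=D/2^{r+4}$.

Adjacent cores have the same parts with colors in $I\cap J$. Since $H$ is connected, these parts form one set $K_0$ throughout $H$, and
$$K(u)\cap K(v)=K_0\quad\text{for adjacent }u,v. \tag{3}$$
Every core has a part outside $K_0$, because neither of $I,J$ contains the other.

### B.2 Independent Pieces Rarely Form a New Mention

Call a random set of parts *$\sigma$-spread* if it contains each given part with probability at most $\sigma$.

**Lemma B.2.** *Let $K$ be a fixed set of parts, and let $\sigma\le1$. Let $X,X'$ be independent $\sigma$-spread sets disjoint from $K$, with $|K\cup X|,|K\cup X'|\le Q$. Then, except with probability at most*
$$\eta=3Q^{2r+1}\sigma^{1/m^2},$$
*the sets $X$ and $X'$ are disjoint and no codeword inside $K\cup X\cup X'$ meets both.*

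**Proof.** Choose $a$ uniformly among the subsets of $K\cup X$ that have size at most $r$ and meet $X$. Choose $b$ in the same way for $X'$, independently. There are at most $Q^r$ options for each. Call the pair *successful* if both choices exist and $a\cup b$ is a codeword, and let $\beta$ be the probability of success.

A codeword inside $K\cup X\cup X'$ that meets both $X$ and $X'$ supplies a successful pair of options. So such a codeword exists with probability at most $Q^{2r}\beta$.

Take independent copies $(X_i,a_i)$ and $(X'_j,b_j)$ for $1\le i,j\le m$. By two applications of Jensen's inequality, all $m^2$ pairs $(a_i,b_j)$ are successful with probability at least $\beta^{m^2}$. If the $2m$ sets $X_i,X'_j$ are also pairwise disjoint, then $a_i\cup b_j$ meets $X_i$ and $X'_j$ and none of the others. The $m^2$ codewords are then distinct and form an $m$-swap, which is impossible.

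Any two of the $2m$ sets intersect with probability at most $Q\sigma$. Hence $\beta^{m^2}\le2m^2Q\sigma$. The total failure probability is at most
$$Q\sigma+Q^{2r}(2m^2Q\sigma)^{1/m^2}\le\eta.$$
∎

### B.3 Embedding a Subdivision

Let $\lambda=(r+1)\ell+2$, so that $\lambda\equiv2\pmod4$. Form $G^*$ by replacing each edge of $G$ by a path of length $\lambda$. We call the original vertices *branch vertices*.

Given a graph homomorphism $\varphi$ from a subgraph $T\subseteq G^*$ to $H$, write $C_x$ for the codeword to which an edge $x$ is mapped. Write $K(z)$ for the core of $\varphi(z)$. We call $\varphi$ *clean on $T$* if:

- **(C1)** Whenever distinct edges $x,y$ of $T$ have a part $p\in(C_x\cap C_y)\setminus K_0$, they have a common end $z$ with $p\in K(z)$.
- **(C2)** Every codeword inside $\bigcup_{x\in E(T)}C_x$ equals one of the $C_x$.

**Lemma B.3.** *There is a constant $c'=c'(r,m)$ such that, if $\delta\ge(tL)^{c'}$, some homomorphism from $G^*$ to $H$ is clean on $G^*$.*

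**Proof.** Map the branch vertices independently to the left side of $H$ with distribution $\pi$. Given their images, map the paths independently to random walks of length $\lambda$ conditioned on their endpoints.

*Reduction to forests.* A codeword has at most $r$ parts, and $r\ge2$. So $\varphi$ is clean on $G^*$ provided that every set of at most $r$ edges lies in a subgraph on which $\varphi$ is clean.

Fix such a set of edges. Each path contains $r+1$ edge-disjoint segments of length $\ell$ that start at even positions. For each path that meets the fixed set, choose a segment that avoids the set, and delete the edges and interior vertices of that segment. Let $T$ be the union of what remains of these paths. It is a forest with at most $r\lambda$ edges, and each of its components has one branch vertex.

Compare the distribution of $\varphi$ on $T$ with the following *free distribution*. The branch vertices are independent with distribution $\pi$, and each further vertex goes to a uniformly random neighbor of the image of its parent. Consider a path whose ends map to $u,v$ and whose deleted segment has ends mapping to $u',v'$, in that order. By reversibility, it contributes the factor
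$$\frac{P^\ell(u',v')/\pi(v')}{P^\lambda(u,v)/\pi(v)}$$
to the ratio between the two distributions. By (2), this factor is at most 3. The probability of any event on $T$ is therefore at most $3^r$ times its free probability.

*Spread under the free distribution.* On one component, a given map has probability
$$|E(H)|^{-1}\prod_z\deg_H(\varphi(z))^{\,1-\deg_T(z)}.$$
This expression does not depend on the choice of root. Consequently each edge of $T$ maps to a uniform edge of $H$. Moreover, given $\varphi(z)$, the branches at $z$ are independent and are generated by random steps away from $z$. We need two facts.

(S1) A part $p\notin K_0$ lies in a uniform edge of $H$ with probability at most $1/\delta$. Indeed, on at least one side of $H$ no core contains $p$. Condition on the end of the edge on that side. At most one edge at that vertex contains $p$.

(S2) Given $\varphi(z)$, a part $p\notin K(z)$ lies in $\bigcup_{x\in E(T)}C_x$ with probability at most $\sigma=r\lambda/\delta$. Edges in other components are covered by (S1). In the component of $z$, consider the first edge containing $p$ on a path from $z$. It leaves a vertex whose core does not contain $p$, so at most one choice of that step produces $p$. A union bound over the edges gives the claim.

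*Adding edges one at a time.* Order the edges of $T$ so that each either is the first in its component or attaches a new leaf to a vertex $z$ of an earlier edge. When adding an edge $x$, put $K=K_0$ in the first case. In the second case, condition on $\varphi(z)$ and put $K=K(z)$.

Let $X=C_x\setminus K$, and let $X'$ be the union of the earlier codewords with $K$ removed. These sets are independent, and they are $\sigma$-spread by (S1) and (S2). Lemma B.2 applies with $Q=r^2\lambda$. With free probability at least $1-r\lambda\eta$, its conclusion holds at every step. We show by induction that $\varphi$ is then clean on $T$. The claim is immediate for the first edge.

For (C2), a codeword inside the enlarged union lies either inside the earlier union or inside $C_x$. In the latter case it equals $C_x$, since the model is 1-unambiguous.

For (C1), let $p\notin K_0$ lie in $C_x$ and in an earlier $C_y$. Since $X\cap X'=\emptyset$, we are in the second case and $p\in K(z)$. Suppose that $y$ is not incident with $z$. An earlier edge $y'$ at $z$ contains $p$. By induction, $y$ and $y'$ have a common end $z'$ with $p\in K(z')$. The vertices $z$ and $z'$ are adjacent, which contradicts (3).

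*Conclusion.* There are at most $(t\lambda)^r$ nonempty sets of at most $r$ edges. The probability that $\varphi$ is not clean on $G^*$ is thus at most
$$(t\lambda)^r\cdot3^r\cdot r\lambda\cdot3(r^2\lambda)^{2r+1}\,(r\lambda/\delta)^{1/m^2}.$$
We have $\lambda=O(rL^3)$ and $tL\ge2$. For large enough $c'$, this bound is less than 1, and also $\sigma\le1$. ∎

Take $D=2^{r+4}\lceil(tL)^{c'}\rceil$. For large enough $c=c(r,m)$, the hypothesis $N\ge d(t\log N)^c$ implies the hypothesis of Lemma B.1. Hence a clean homomorphism exists.

### B.4 The Scores

Fix a clean homomorphism, and forbid all parts outside $W=\bigcup_xC_x$. By (C2), the canonical encodings inside $W$ are exactly the unions $\bigcup_{x\in Y}C_x$ with $Y\subseteq E(G^*)$.

For each vertex $z$ of $G^*$, choose $p_z\in K(z)\setminus K_0$. By (C1) and (3), $p_z\in C_x$ exactly when $x$ is incident with $z$. So the parts $p_z$ are distinct, and $p_z$ is present exactly when $Y$ *touches* $z$, that is, contains an edge at $z$.

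Write $\lambda=4h+2$. On each path $z_0,\dots,z_\lambda$, give score $+1$ to the parts of the $2h+1$ vertices with odd index. Give score $-1$ to the parts of the $2h$ interior vertices with even index. All other parts of $W$ get score 0.

Suppose that $Y$ touches $j$ interior even vertices and $b\in\{0,1,2\}$ ends of a path. Each touched odd vertex has a touched neighbor, so at most $\min(2j+b,2h+1)$ odd vertices are touched. The path therefore scores at most
$$\min(j+b,\;2h+1-j).$$
This is at most $h$ if $b=0$, and at most $h+1$ otherwise.

Conversely, let $X$ be a vertex cover of $G$. Orient each path so that $z_0\in X$. Select its edges incident with $z_0,z_4,\dots,z_{4h}$, and also its last edge if $z_\lambda\in X$. Every path then scores $h+1$, and the touched branch vertices are exactly $X$.

The highest-scoring encodings therefore give exactly the vertex covers of $G$. This proves Theorem 4.1. ∎

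## C Proof of Theorem 4.2

Let $L=\lceil\log(4d)\rceil$, $\ell=120L^3$, $D=3m/(16L^2)$ and $\delta=D/8$. We show that the model simulates every graph $G$ with $t$ edges, where
$$1\le t\le\delta/(32\ell^2).$$
This suffices, since the right side is $\Omega(m/\log^8(4d))$. We may assume $m>L$, as otherwise there is no such $t$.

**A family with no private parts.** Start with any $d+1$ candidates. Repeatedly discard a candidate that has a part used by no other remaining candidate. Different discarded candidates have different such parts, so at most $d$ are discarded. A nonempty family $V$ remains, in which every part of every member is used by another member.

**Spreading the shared parts.** Let $\alpha=L/m$. We claim that each $e\in V$ has a nonempty set $A_e\subseteq C(e)$ such that
$$|A_e\cap C(f)|\le\alpha|A_e|\quad\text{for all }f\in V\setminus\{e\}. \tag{4}$$
Otherwise we could repeatedly cover more than an $\alpha$ fraction of the uncovered parts of $C(e)$ by another codeword. After at most $m$ rounds, at most $d\exp(-L)<1$ parts would remain, contradicting (1).

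**A graph of shared parts.** For $R\subseteq V$, let $\Gamma(R)$ be the graph on $R$ in which $e$ and $f$ are adjacent when some part is used by both and by no other member of $R$. For $1\le j\le L$, let $R_j$ contain each member of $V$ independently with probability $2^{-j}$.

Fix $e\in V$ and $p\in A_e$. The number $u$ of other members of $V$ that use $p$ satisfies $1\le u\le d$. So for some $j\le L$, the number $x=u2^{-j}$ lies in $(1/4,1/2]$. For this $j$, exactly one of those $u$ members is sampled with probability at least $x(1-x)\ge3/16$.

When $e\in R_j$, each part of $A_e$ with exactly one other sampled user gives an edge at $e$. By (4), one neighbor accounts for at most $\alpha|A_e|$ such parts. Hence
$$\sum_{j=1}^L\mathbb E\big[\deg_{\Gamma(R_j)}(e)\mid e\in R_j\big]\ge\frac{3}{16\alpha}=DL.$$
Averaging over $e$ gives a $j$ for which the expected degree sum of $\Gamma(R_j)$ is at least $D\,\mathbb E|R_j|$. So $\Gamma(R)$ has average degree at least $D$ for some nonempty $R$. Let $H\subseteq\Gamma(R)$ be given by Lemma A.1.

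**A small subdivision.** Each side of $H$ has at least $\delta\ge2t$ vertices. Place the vertices of $G$ at distinct vertices on one side. We connect the ends of each edge of $G$ in turn by a path of length at most $2\ell$. Throughout, the set $S$ of used vertices has size at most $4\ell t$.

Suppose that $u$ and $v$ are to be connected. A walk of $\ell$ steps from $u$ visits $S$ at a positive time with probability at most $\ell|S|/\delta\le1/8$. By (2), the endpoints of the walks that do not visit $S$ at a positive time have $\pi$-measure at least $3/4$. The same holds for $v$, so the two sets of endpoints meet. The resulting walk from $u$ to $v$ contains a path whose interior avoids $S$.

We obtain a subdivision of $G$ in $H$ whose vertex set $S$ has size at most $4\ell t\le m$.

**The scores.** Forbid all parts outside $C(S)$. By (1), the remaining canonical encodings are exactly the sets $C(Y)$ with $Y\subseteq S$. Also by (1), each $e\in S$ has a part $p_e$ used by no other member of $S$. Each edge $ef$ of the subdivision has a part $p_{ef}$ whose users in $S$ are exactly $e$ and $f$. These parts are all distinct.

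Let $y_e$ and $y_{ef}$ indicate their presence in $C(Y)$. Then $y_e=1$ exactly when $e\in Y$, and $y_{ef}=\max(y_e,y_f)$. It follows that $|y_e-y_f|=2y_{ef}-y_e-y_f$.

For each path $u=e_0,e_1,\dots,e_j=v$ of the subdivision, add the linear score
$$y_{e_0e_1}-\sum_{i=1}^{j-1}\big(2y_{e_ie_{i+1}}-y_{e_i}-y_{e_{i+1}}\big).$$
The subdivision has at most $d$ edges, so the absolute values of all coefficients sum to at most $4d$. The score of a path is at most 1. Equality holds exactly when $y_{e_1}=\dots=y_{e_j}$ and $\max(y_u,y_v)=1$. The highest-scoring encodings therefore give exactly the vertex covers of $G$. ∎

## D Proof of Theorem 4.4

**Lower bound.** For a node $u$ and a set $B$ of nodes, a *$(u,B)$-fragment* is a partial derivation from $u$ whose unexpanded leaves are exactly the nodes of $B$, each occurring once.

Process each derivation from the bottom up. At a node $u$, let $B_u$ be the set of its marked proper descendants that have no marked node strictly between them and $u$. Mark $u$ if the hypergraph has at least $m$ distinct $(u,B_u)$-fragments.

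Suppose that every derivation receives at most $g$ marks. Define the *slots* of a derivation to be its root and the children of the edges chosen at its marked nodes. There are at most $2g+1$ slots. Assign each marked node to the nearest slot at or above it.

Describe the derivation by a list of $g$ entries. Each entry is blank or gives the edge at one marked node, the slot of that node, and a fragment index for each of its at most two children. Add one fragment index for the root. At a marked slot, the index is not needed. At an unmarked slot $u$, the list determines $B_u$, and there are fewer than $m$ fragments to index. The description determines the derivation, so
$$N\le m\big(1+(2g+1)m^2s\big)^g\le(4gm^3s)^g,$$
contrary to the hypothesis.

Thus some derivation has at least $g+1$ marked nodes. At each of $g+1$ such nodes $u$, choose $m$ distinct $(u,B_u)$-fragments, and keep the rest of the derivation fixed. All $m^{g+1}$ combinations are derivations. They are distinct, because no derivation repeats a node and so cutting at the marked nodes recovers the fragments.

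For any permutations $\pi_1,\dots,\pi_g$ of $\{1,\dots,m\}$, the $m$ combinations $(i,\pi_1(i),\dots,\pi_g(i))$ together use every chosen fragment. These $(m!)^g$ annotations have the same encoding, and it contains all $m^{g+1}$ codewords. This proves (a).

**Upper bound.** Represent a mention with $j\le k$ components by its boundary cuts, repeating the last one:
$$0\le x_1<\dots<x_{2j}=x_{2j+1}=\dots=x_{2k}\le n.$$
Write each $x_i$ with $g$ digits in base $b=\lceil(n+1)^{1/g}\rceil$, obtaining a string $z_1\cdots z_{2kg}$. Its *pattern* records, for each $i\le(2k-1)g$, whether $z_{i+g}$ is smaller than, equal to or larger than $z_i$. Apart from the condition $x_{2k}\le n$, whether a string represents a mention depends only on its pattern. There are $O_k(1)$ patterns. We build a separate graph for each admissible pattern, with a common root.

Divide the string into $g$ blocks of $2k\ge g$ digits. For each block, create one *block arc* for every digit string consistent with the comparisons inside that block. In the last block, also require $x_{2k}\le n$. The arc runs from an entry node named by its first $g$ digits to an exit node named by its last $g$ digits.

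The remaining comparisons match the $g$ digits of an exit node, position by position, with those of an entry node of the next block. We enforce them in $g$ stages, each changing one digit. An equality copies the digit. An increase or decrease follows a chain of unit steps in the required direction, and may leave the chain after any positive number of steps. Each stage has $O(b^g)$ arcs. There is exactly one connecting path for each compatible exit and entry, and none otherwise.

Join the root to the entry nodes of the first block, and end derivations at the exit nodes of the last block. Derivations now correspond bijectively to mentions, and the size is $O_k(b^{2k})=O_k(n^{2k/g})$.

A mention is determined by its $g$ block arcs. If an annotation of $m$ mentions has $m_\sigma$ mentions with pattern $\sigma$, then All returns at most $\sum_\sigma m_\sigma^{\,g}\le m^g$ mentions. This proves (b). ∎
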